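# Optimal Wake-Up Time in the Cube and Lower Bounds for the Freeze-Tag Problem in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one active robot has to wake up a swarm, and every robot that is woken joins the effort. The wake-up ratio $\gamma_{d,p}$ is the worst-case optimal makespan when the swarm lies in the unit ball of $(\mathbb R^d,\ell_p)$ and the active robot starts at its center. Alipour, Ahadi and Baghestani proved that $\gamma_{3,1}\le 12$ and $\gamma_{3,2}\le 12.7601$. We give instances with eight robots showing that these bounds cannot be lowered below $17/3$ and $4.646$, respectively. The exact values of these two ratios remain open. For the $\ell_\infty$ norm we prove matching lower and upper bounds in every dimension: $\gamma_{d,\infty}=2d+1$. This extends the planar theorem of Bonichon, Casteigts, Gavoille and Hanusse. To our knowledge, it is the first exact wake-up ratio in dimension three or higher.

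## 1 Introduction

The Freeze-Tag Problem is due to Arkin et al. [3]. An instance consists of one active robot and $n$ asleep robots, whose positions need not be distinct. Active robots travel at unit speed, and an asleep robot becomes active when an active robot reaches it. The makespan of a schedule is the time of its last activation. The problem models the start-up of a robot swarm, as well as broadcasting when a message can only be passed on by contact.

We consider the geometric version in $(\mathbb R^d,\ell_p)$. The active robot starts at the origin $O$, and the asleep robots lie in the unit ball. The wake-up ratio $\gamma_{d,p}$ is the supremum of the optimal makespan over all finite instances. By scaling, it is the least $c$ such that every swarm within distance $r$ of the active robot can be woken in time $cr$. A lower bound on $\gamma_{d,p}$ therefore limits every strategy, whatever its running time.

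### 1.1 Related Work

Bonichon et al. [4] proved that $\gamma_{2,1}=\gamma_{2,\infty}=5$ and $\gamma_{2,2}\ge 1+2\sqrt2$. The upper bound on $\gamma_{2,2}$ was lowered to about $4.62$ in [6] and to $4.31$ in [1]. See [5] for a recent account of the planar results.

In three dimensions, Alipour et al. [2] obtained $\gamma_{3,1}\le13$ and $\gamma_{3,2}\le13\sqrt3$. Alipour, Ahadi and Baghestani [1] improved these bounds to $12$ and $12.7601$. We know of no published lower bounds in $\mathbb R^3$ beyond those inherited from the plane.

As observed in [3], schedules can be described by *wake-up trees*. The root $O$ has one child, every other node has at most two, and the makespan is the length of the longest path from the root. We put the child of $O$ on level 1. The first $k$ levels hold at most $2^k-1$ robots, so

$$\text{a wake-up tree for } 2^k \text{ asleep robots has a node on level } k+1. \tag{1}$$

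The planar lower bounds of [4] use (1) with $k=2$, and ours also start from (1). Our upper bound recruits a team in a dense region and then sends its members to smaller regions, recursively if necessary. This scheme comes from [4] and [2].

### 1.2 Our Contribution

In Section 2 we determine $\gamma_{d,\infty}$. The corners of the cube give the lower bound at once, and the work is to show that no instance is worse. One case of the proof for $d=3$ is given in Appendix A. No computer calculation is used.

In Section 3 we prove lower bounds for the two three-dimensional ratios studied in [1]. We also show that our $\ell_1$ instance is a worst instance among those with at most nine asleep robots. Table 1 lists the results.

| (Dim, Norm) | Previous Bounds | New Bound |
|---|---|---|
| $(\mathbb R^d,\ell_\infty)$, $d\ge3$ | $\ge5$ [4] | $=2d+1$ (Thm. 1) |
| $(\mathbb R^3,\ell_1)$ | $\ge5$ [4], $\le12$ [1] | $\ge17/3$ (Thm. 2) |
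| $(\mathbb R^3,\ell_2)$ | $\ge3.82$ [4], $\le12.7601$ [1] | $>4.646$ (Thm. 3) |

*Table 1: Bounds on the wake-up ratio.*

## 2 FTP in $(\mathbb R^d,\ell_\infty)$

**Theorem 1.** *For every $d\ge1$, $\gamma_{d,\infty}=2d+1$.*

The $2^d$ corners of $[-1,1]^d$ are at distance 1 from $O$ and at distance 2 from each other. By (1), they require time $2d+1$.

For $d=1$ the upper bound is attained by walking to $-1$ and then to $1$. For $d=2$ it is Theorem 1 of [4], which states that $\gamma_{2,1}\le5$, because the planar $\ell_1$ and $\ell_\infty$ norms are isometric. From now on $d\ge3$. We fix an instance with $n\ge1$ asleep robots and assume inductively that all smaller instances can be solved in time $2d+1$.

We need some notation. Let $N=2^d$. Divide the cube into $N$ *orthants* of side 1, and each orthant into $N$ *cells* of side $\frac12$. Assign each asleep robot to one cell containing it, and thereby to one orthant. A move takes at most $\frac12$ inside a cell, at most 1 inside an orthant, and at most 2 in general. The point $O$ belongs to every orthant.

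An asleep robot is *inner* if its cell contains $O$. A *pair* or a *triple* consists of two or three asleep robots of the same cell. Whenever we count pairs or triples, we mean disjoint ones. An orthant is *rich* if it has a triple or an inner robot, and *plain* otherwise. A plain orthant occupies at most $N-1$ cells, with at most two robots in each. Hence

$$\text{a plain orthant with } N-1+v \text{ robots has at least } v \text{ pairs, and } v\le N-1. \tag{2}$$

To *clear* a region is to activate all of its remaining robots. The *budget* of a robot is the time it has left before time $2d+1$. A robot that is free at time $s$ has budget $2d+1-s$ where it stands, and it can reach $O$ with budget $2d-s$. In a *doubling round*, each active robot activates a different asleep robot, as long as any remain.

### 2.1 Algorithms

All of our strategies use the following three lemmas.

**Lemma 1.** *A robot standing in an orthant $B$ with integer budget $t$ can activate:*

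- (a) *all robots of $B$, if $t\ge d+1$ and there are fewer than $n$ of them;*
- (b) *any set of at most $2^t-1$ robots of $B$;*
- (c) *any set of at most $2^t-4$ robots of $B$, together with one robot anywhere in the cube, if $t\ge2$;*
- (d) *any set of $2^t-1+s$ robots of $B$ that contains $s+1$ pairs, if $t\ge3$ and $s\in\{1,2\}$.*

*Proof.* For (a), move to the center of $B$ in time $\frac12$. The induction hypothesis, scaled by $\frac12$, clears $B$ in a further $d+\frac12$. For (b), use $t$ doubling rounds inside $B$.

Part (c) follows by induction on $t$. If the set is empty, as it is for $t=2$, go directly to the extra robot. Otherwise activate one robot of the set. The two active robots then apply (b) and (c), respectively, with budget $t-1$.

For (d), take a complete tree with $t$ levels. Put one pair $a,a'$ on levels 1 and 2. The $2^{t-2}\ge2$ leaves below $a'$ are reached within time $t-\frac12$. Put one member of each of the other $s$ pairs on such a leaf, and make its partner an additional child. ∎

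**Lemma 2.** *Let $k\ge2$, and consider wake-up trees from $O$ that have $k$ levels and use only robots of an orthant $B$. Every position on level $i$ is reached within time $i$. Moreover:*

- (a) *If $B$ is rich, we can place an inner robot or a triple so that all positions on level $k$ are reached within time $k-\frac12$.*
- (b) *If $B$ contains $q\le k-1$ pairs, we can place them so that the same holds for all but $2^{k-1-q}$ positions on level $k$.*

*The rest of the tree may be filled arbitrarily.*

*Proof.* Every edge has length at most 1, so a path saves $\frac12$ if it has an edge inside a cell. For (a), put the inner robot on level 1, or the triple on levels 1 and 2.

Part (b) is trivial for $q=0$. Otherwise let the pairs be $a_i,a_i'$. Place $a_1,\dots,a_q$ along a path on levels $1,\dots,q$, and make $a_i'$ a child of $a_i$. The exceptional positions are those in the subtree of the other child of $a_q$. ∎

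We call the exceptional positions *slow* and the other positions on level $k$ *fast*. A complete tree ends with $2^k$ active robots, two on each leaf, and we call them slow or fast accordingly. There are no slow robots in case (a), and there are $2^{k-q}$ in case (b).

**Lemma 3.** *A robot at $O$ with budget $d+\frac12$ can clear any orthant with at most $2N-1$ robots.*

*Proof.* By Lemma 1(b), we may assume that the orthant has $N-1+v$ robots with $1\le v\le N$. Apply Lemma 2 with $k=d+1$, filling the first $d$ levels and $v$ fast positions.

If the orthant is rich, there are $N$ fast positions. If it is plain, (2) provides $q=\min(v,d)$ pairs, which give $N-2^{d-q}$ fast positions. For $v\le d$ this is at least $N/2\ge v$. For $v>d$ it is $N-1\ge v$. ∎

Let $M$ be the largest number of robots in an orthant. Call an orthant *heavy* if it has at least $N$ robots. We give four strategies. When a strategy starts by recruiting a team, the regions assigned to the team contain only the robots not used in recruiting.

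#### Doubling strategy: $M\le N/2-1$

Suppose first that $M\le2$, so that $n\le 2N$. If $n\le2N-1$, a tree with $d+1$ levels has makespan at most $2d+1$. If $n=2N$, every orthant has two robots. Take a complete tree with $d+1$ levels, and put the robots $a,a'$ of one orthant on levels 1 and 2. A leaf below $a'$ is reached by time $2d$. Put one robot of another orthant on this leaf, and make the second robot of that orthant its child.

Now let $M\ge3$, and define $j\ge2$ by $2^j-1\le M\le2^{j+1}-2$. Activate $2^j-1$ robots of a fullest orthant, which gives $2^j$ active robots at time $j$. If $m_B$ robots remain in orthant $B$, call $\max(0,m_B-2^j+1)$ its *excess*. Let $E$ be the total excess.

Suppose that $E\le N-2^j$. Then $d-j$ doubling rounds can remove all the excess and produce $N$ robots by time $2d-j$. They reach $O$ with budget $j$, and each clears one orthant by Lemma 1(b).

Suppose that $E>N-2^j$. Then $j\le d-2$, since $j=d-1$ forces $E=0$. Hence $E>3\cdot2^j$. An orthant with excess $e>0$ has at least $e+3$ robots. So there are $2^j$ disjoint sets of three robots, each within one orthant. Each active robot activates one such set in time 3, and then we perform $d-j-2$ doubling rounds. This produces $N$ robots by time $2d-j-1$. They reach $O$ with budget $j+1$, and again each clears one orthant.

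#### Block strategy: $N/2\le M\le N-1$

If $M\ge N-2$, clear a fullest orthant by time $d$. At least $N-1$ robots reach $O$ with budget $d$ and clear the other orthants. So assume $M\le N-3$.

A *block* is the union of two orthants that differ only in the sign of the first coordinate. There are $N/2$ blocks. An orthant is *thin* if its cells touching the hyperplane $x_1=0$ are all empty. A thin orthant occupies at most $N/2$ cells.

If a block has a thin orthant, fix one and call it $C$. The *deficit* of the block is then $\max(0,m_C-N/2)$, where $m_C$ is the number of robots in $C$. A block without a thin orthant has deficit 0. We prove two facts.

**(B1)** *A robot at $O$ with budget $d+1$ can activate all but at most $v$ robots of a block of deficit $v$.*

Let the block be $B\cup C$. If neither orthant is thin, there are robots $z\in B$ and $w\in C$ in cells touching $x_1=0$, and their distance is at most 1. Activate $z$. One robot clears $B$ with budget $d$. The other clears $C$ using a tree with $d$ levels whose first node is $w$.

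Now let $C$ be thin. If $B$ is empty, use Lemma 1(b). Otherwise activate a robot of $B$. By Lemma 1(c), one of the two active robots handles the at most $N-4$ remaining robots of $B$ and one robot of $C$. The other returns to $O$ with budget $d-1$ and activates up to $N/2-1$ robots of $C$.

**(B2)** *A robot at $O$ with budget $d+\frac32$ can clear a block of positive deficit and activate one further robot anywhere.*

The thin orthant $C$ has more than $N/2$ robots, so it contains a pair $a,a'$. Activate $a$. By Lemma 1(c), one robot handles $C\setminus\{a,a'\}$ and the further robot. The other activates $a'$. The two robots at $a'$ reach $O$ with budget $d-1$, and together they can activate $N-2$ robots of $B$.

We now recruit one robot per block, using Lemma 2 with $k=d-1$. Fast robots reach $O$ with budget $d+\frac32$, and slow robots with budget $d+1$. If some orthant with at least $N/2$ robots is rich, we recruit there. All robots are then fast, and (B1) and (B2) finish the schedule.

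Otherwise, among the orthants with at least $N/2$ robots, let $H$ have the most pairs, say $q$. A thin plain orthant with $N/2+v$ robots has at least $v$ pairs. So every deficit is at most $\min(q,N/2-3)$. Recruit in $H$ using $\min(q,d-2)$ pairs, and assign blocks of positive deficit to fast robots first. If no such block is left for a slow robot, we are done. If one is left, then by (B2) every fast robot can activate one further robot. There are two cases.

- If $q\le d-2$, there are $L=2^{d-1-q}$ slow robots. They leave at most $qL$ robots asleep, and there are $(2^q-1)L\ge qL$ fast robots.
- If $q>d-2$, there are two slow robots. In this case we extend the recruiting phase by letting one of them activate one more robot of $H$. The resulting two robots reach $O$ with budget $d$ and clear a block. The other slow robot leaves at most $N/2-3$ robots asleep, and there are $N/2-2$ fast robots.

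#### Pair strategy: $M\ge N$ and every heavy orthant is plain

Write $M=N-1+u$, and let $H$ be a fullest orthant. By (2), $H$ has at least $u$ pairs and $1\le u\le N-1$. Recruit $N$ robots in $H$ by Lemma 2(b), with $k=d$ and $q=\min(u,d-1)$. Fast robots reach $O$ with budget $d+\frac12$, so by Lemma 3 each can clear any orthant. Slow robots reach $O$ with budget $d$.

*Case $u\le d-2$.* There are $L=2^{d-u}$ slow robots, and each leaves at most $u$ robots asleep in the orthant assigned to it.

A fast robot assigned to a heavy orthant can also activate one further robot anywhere. To see this, take a pair $a,a'$ of that orthant and activate $a$. One robot builds a complete tree with $d$ levels whose first node is $a'$. This takes a further $d-\frac12$, and leaves at most $u-1\le d-3\le2^{d-1}-4$ robots of the orthant. The other robot at $a$ handles these and the further robot by Lemma 1(c), with $t=d-1$.

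Assign heavy orthants to fast robots first. Either the slow robots leave nothing asleep, or all $(2^u-1)L\ge uL$ fast robots can take a further robot. This suffices.

In the two remaining cases there are exactly two slow robots, both standing on one leaf $b$ by time $d$. The $N-2$ fast robots clear all orthants except $H$ and one other orthant $B$. The first slow robot goes to $O$ and works on $B$ with budget $d$.

*Case $d-1\le u\le N/2-1$.* The second slow robot activates one more robot of $H$ by time $d+1$. One of these two clears $H$ by Lemma 1(b). The other reaches $O$ with budget $d-1$. Together with the first slow robot, it can activate $(N-1)+(N/2-1)\ge M$ robots of $B$.

*Case $u\ge N/2$.* Since $N/2\ge d+1$, the orthant $H$ has a further pair $b,b'$. Put $b$ on the slow leaf and keep $b'$ out of the tree. The second slow robot activates $b'$ by time $d+\frac12$. One of these two clears $H$ by Lemma 1(b), and the other reaches $O$ with budget $d-\frac12$.

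So $B$ receives two robots, with budgets $d$ and $d-\frac12$. Let $B$ have $N-1+v$ robots. If $v\le N/2-1$, Lemma 1(b) suffices. Otherwise, by (2), $B$ has at least $d+1$ pairs. Reserve two of them. The robot with budget $d-\frac12$ uses $d-1$ other pairs in Lemma 2(b), with $k=d$, and omits the single slow position. It activates $N-2$ unreserved robots. At most $N$ robots remain, including two pairs. The robot with budget $d$ activates them by Lemma 1(b) or 1(d).

#### Triple strategy: some heavy orthant is rich

By Lemma 2(a), we can recruit $N$ robots by time $d-\frac12$. One of them can stay and clear the recruiting orthant by Lemma 1(a). Consequently,

$$\text{we are done if every orthant can be cleared from } O \text{ with budget } d+\tfrac12. \tag{3}$$

By Lemma 1(a), we are also done if we can recruit $N$ robots by time $d-1$.

Consider the following property of an orthant, which is preserved when robots are removed.

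**(P)** *Every cell has at most six robots, and if $z$ is an inner robot, then the robots other than $z$ contain at most one triple.*

If (P) fails, we obtain eight active robots by time 2. Either we activate seven robots of one cell, or we activate $z$ by time $\frac12$ and then two triples in parallel. If the orthant has at least $N-1$ robots, doubling inside it then gives $N$ robots by time $d-1$. We may therefore assume (P) for every orthant with at least $N-1$ robots.

Call a cell *large* if it has at least four robots. Call an orthant *dense* if it has five triples, or if it has four triples and a large cell. A dense orthant satisfying (P) has no inner robot.

Let such an orthant have $c$ robots in its fullest cell, so that $3\le c\le6$. Its other cells contain at least $7-c$ triples. Activate a triple of the fullest cell, obtaining four robots by time $\frac32$. Let $c-3$ of them activate one further robot of this cell each, and let the other $7-c$ activate one triple each. We obtain

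$$2(c-3)\text{ robots free at time }2\quad\text{and}\quad4(7-c)\text{ robots free at time }3. \tag{4}$$

The case $d=3$ is completed in Appendix A. Let $d\ge4$. If a heavy orthant is dense, let the first set of robots in (4) double once inside it. We then have 16 robots by time 3, and $N$ robots by time $d-1$.

So assume that no heavy orthant is dense. We verify (3). By Lemma 3, we only need to consider an orthant $B$ with $2N-1+k$ robots, where $k\ge1$. It has at most four triples. A cell with $m$ robots satisfies $m\le2+3\lfloor m/3\rfloor$, so the number of robots in $B$ is at most

- $1+2N+3$, if $B$ has an inner robot;
- $2(N-1)+9$, if it has no inner robot and at most three triples;
- $2(N-1)+4$, if it has four triples, since it then has no large cell and no inner robot.

Thus $k\le8$. By (2), $B$ is rich. Apply Lemma 2(a) with two levels, using a triple if there is one. This gives four robots in $B$, each with budget $d-1\ge3$.

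The remaining $2N-4+k$ robots contain at most three triples. Since $\lfloor m/2\rfloor\ge m-1-2\lfloor m/3\rfloor$ for $0\le m\le6$, their number of pairs is at least
$$(2N-4+k)-N-6\ \ge\ k+6.$$
Write $k=s_1+s_2+s_3+s_4$ with $s_i\in\{0,1,2\}$. Split the remaining robots into four sets, where set $i$ has $2^{d-1}-1+s_i$ robots and contains $s_i+1$ pairs. This uses $k+4$ pairs. By Lemma 1(b) and 1(d), each of the four robots activates one set. This verifies (3).

### 2.2 The Main Algorithm

Given an instance, we compute $M$ and check whether some heavy orthant is rich. Exactly one of the four strategies applies, and it finishes by time $2d+1$. Lemma 1(a) is used only after at least one robot has been recruited, so every recursive instance is smaller. Together with Appendix A, this proves Theorem 1. ∎

The theorem also gives an upper bound for the other norms. The unit $\ell_p$-ball lies in the cube, and $\|x\|_p\le d^{1/p}\|x\|_\infty$. Hence $\gamma_{d,p}\le(2d+1)d^{1/p}$. In particular, $\gamma_{3,2}\le7\sqrt3<12.13$.

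## 3 FTP in $\mathbb R^3$

By Theorem 1, eight robots form a worst instance in $(\mathbb R^3,\ell_\infty)$. We now use eight robots for the norms studied in [1]. If all eight lie on the unit sphere, then by (1) the makespan is at least 1 plus the length of a shortest path through four distinct robots.

### 3.1 FTP in $(\mathbb R^3,\ell_1)$

The unit $\ell_1$-ball is covered by the six balls of radius $\frac23$ centered at $\pm\frac13e_i$, where $e_1,e_2,e_3$ is the standard basis [2, Lemma 4.3]. So among any eight robots, two are within distance $\frac43$. An argument that uses only their minimum distance cannot give more than $1+3\cdot\frac43=5$. Instead, we arrange that the short distances do not form a path with three edges.

Let $f=(\frac13,\frac13,\frac13)$, and place robots at
$$\pm e_1,\quad\pm e_2,\quad\pm e_3,\quad\pm f.$$
Vertices and face centers of the octahedron also appear in the packings of Chun [7]. Here we use just two opposite face centers.

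All eight points have norm 1. For each $i$, the distance from $f$ to $e_i$ and the distance from $-f$ to $-e_i$ equal $\frac43$. Every other distance equals 2. The edges of length $\frac43$ thus form two disjoint stars, and a star contains no path with three edges. Every path through four distinct robots therefore has length at least $\frac43+\frac43+2$. The makespan is at least $\frac{17}3$.

No instance with $n\le9$ asleep robots is worse. Three levels can always be activated by time 5, so let $n\in\{8,9\}$. We must place $n-7$ robots on level 4. Assign each robot to one of the six covering balls that contains it.

- If one ball receives three robots, put them along a path on levels 1, 2 and 3, and attach the level-4 robots to the last of them.
- Otherwise at least $n-6$ balls receive two robots each. Put the robots $a,a'$ of one such ball on levels 1 and 2. For each of $n-7$ other such balls, make one robot a child of $a'$ and the second robot a child of the first.

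Fill the rest of the first three levels arbitrarily. In both cases level 4 is reached by time $1+\frac43+\frac43+2$.

**Theorem 2.** *$\gamma_{3,1}\ge17/3$. Moreover, $17/3$ is the largest optimal makespan among instances with at most nine asleep robots.*

### 3.2 FTP in $(\mathbb R^3,\ell_2)$

We use the square antiprism, known as the optimal packing of eight points on a sphere [8]. Let $\rho^2=4/(4+\sqrt2)$ and $h^2=1-\rho^2$, so that $4h^2=\sqrt2\rho^2$. Place robots at the unit vectors
$$\left(\rho\cos\tfrac{k\pi}4,\ \rho\sin\tfrac{k\pi}4,\ (-1)^kh\right),\qquad k=0,\dots,7.$$

Two robots at the same height have squared distance at least $2\rho^2$. Two robots at different heights have squared distance at least $(2-\sqrt2)\rho^2+4h^2=2\rho^2$. So every path through four distinct robots has length at least $3\sqrt2\rho$.

**Theorem 3.** *$\gamma_{3,2}\ge1+3\sqrt{8/(4+\sqrt2)}>4.646$.*

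We do not know whether the lower bounds of Theorems 2 and 3 are tight for arbitrary numbers of robots.

## Appendix

### A: The Triple Strategy in $(\mathbb R^3,\ell_\infty)$

Here $N=8$ and the deadline is 7. An orthant violating (P) has at least $7=N-1$ robots, so all orthants now satisfy (P).

A *group* is a set of at most three robots of one cell, and a *single* is one arbitrary robot of the orthant. A robot standing in an orthant can perform each of the following tasks there.

- **(T1)** With budget $\frac32$, it activates a group.
- **(T2)** With budget 2, it clears any cell, by one move and two doubling rounds inside the cell. If the cell has at most four robots, it can also activate a single. For this, after the first activation one robot goes to the single and the other finishes the cell. If the cell is empty, it goes to the single directly.
- **(T3)** With budget 3, it activates a triple and four groups. The triple yields four robots with budget $\frac32$, and (T1) applies.
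- **(T4)** With budget 3, it clears a cell with $m\in\{4,5\}$ robots and activates three groups and $6-m$ singles. After a triple of the cell, three robots take the groups. The fourth activates a fourth robot of the cell. This leaves two robots with budget 1, one of which takes the fifth robot if $m=5$.

**Lemma 4.** *Two robots with budget 3, standing in an orthant that satisfies (P) and has at most three large cells, can clear it.*

*Proof.* Suppose the orthant has two triples and no inner robot. Its seven non-inner cells split into at most ten groups, two of which are triples. Apply (T3) twice.

Otherwise, set aside an inner robot $z$ if there is one. The other robots contain at most one triple. Set it aside too, so that each of the eight cells has at most two robots left. The first robot takes four cells and the triple, and the second takes four cells and $z$.

If the triple exists, the first robot uses (T3). Any other assigned set has at most nine robots, and if it has $7+s$ robots with $s\ge1$, then it contains at least $s+2$ pairs. So Lemma 1(b) or 1(d) applies. ∎

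**Lemma 5.** *A robot at $O$ with budget $\frac72$ can clear any orthant that satisfies (P) and is not dense.*

*Proof.* If there is an inner robot, activate it in time $\frac12$. The rest has at most one large cell, so Lemma 4 applies.

Suppose there is no inner robot, and let the fullest cell have $c$ robots. If $c\le2$, use Lemma 3. Otherwise activate a triple of this cell and then, in parallel, its other $c-3$ robots. This gives $7-c$ robots with budget 2 and $2(c-3)$ robots with budget $\frac32$. Assign the six other non-inner cells to them in decreasing order of size, starting with the robots of budget 2, and use (T1) and (T2).

- If $c=3$, there are at most four triples in all. The two unassigned cells thus hold at most four robots, which are taken as singles in (T2).
- If $c=4$, at most two other cells have three or more robots. The one unassigned cell holds at most two robots, which are taken as singles in (T2).
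- If $c=5$ or $c=6$, every cell is assigned. There are at most three triples in all, so at most $7-c$ other cells are large. These go to robots with budget 2. ∎

If no orthant is dense, Lemma 5 and (3) finish the proof. Otherwise recruit in a dense orthant $H$ as in (4).

The robots free at time 2 reach $O$ with budget 4, and each clears an orthant other than $H$ by Lemma 1(a). One robot free at time 3 stays in $H$ with budget 4 and clears it. This leaves $13-2c$ orthants, and $27-4c=2(13-2c)+1$ robots that reach $O$ with budget 3.

Call an orthant *crowded* if it has at least four large cells. By Lemma 4, two of these robots suffice for any orthant that is not crowded. So we may assume that a crowded orthant exists. Crowded orthants are dense, and hence occupy at most seven cells. Choose $H$ to be a crowded orthant whose fullest cell is as large as possible. Then every cell of every crowded orthant has at most $c$ robots, and $c\in\{4,5,6\}$.

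**Case $c=6$.** One orthant remains, and it receives three robots. If it is crowded, it splits into at most 14 groups, at least three of which are triples. Apply (T3) three times.

**Case $c=4$.** In a crowded orthant, the two robots apply (T4) to two large cells. They can then also activate six groups and four singles. Each of the five other cells needs at most one group and one single. We use the sixth group for the fifth single.

**Case $c=5$.** We extend the recruiting phase. Take the two further triples in (4) from two other large cells of $H$. In each of these cells, one robot free at time 3 activates a fourth robot. We now have four robots free at time 2, six at time 3, and four at time $\frac72$.

The first four clear four orthants other than $H$, as before. Each of the three other orthants receives two robots with budget 3 and one with budget $\frac52$. The last robot stays in $H$ with budget $\frac72$.

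Suppose one of these three orthants is crowded. The robots with budget 3 apply (T4) to two large cells, which also provides six groups and at least two singles. The third robot activates one robot of a third large cell, leaving two robots with budget $\frac32$. One finishes this cell by doubling inside it, and the other takes a group. Four cells remain, with at most five robots each. Three of them are covered by two groups each, and the fourth by one group and two singles.

It remains to clear $H$. What is left there consists of at most two singles and at most four untouched cells, one of which is large. The robot in $H$ activates a triple of that large cell, which gives four robots with budget 2. Three of them clear the other untouched cells by (T2). The fourth activates a fourth robot of the large cell, which gives two robots with budget $\frac32$. One of these activates the fifth robot of the cell, if there is one, in time $\frac12$. Each of the two then has time for one single.

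In every case all robots are active by time 7. This completes the proof of Theorem 1. ∎
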